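# Operatorial Ordinary Kriging of Hilbert-space valued Gaussian fields: an elementary proof through contrasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Operatorial Ordinary Kriging theorem of Menafoglio and Petris (2016). The theorem concerns a Gaussian field in a separable Hilbert space, with unknown constant mean and injective covariance of the data. It identifies the best unbiased predictor among all measurable linear transformations. We split the data into two independent parts and reverse the sign of one of them. Existence, uniqueness and the form of the predictor then follow from a single Pythagorean identity, and the Kriging system follows by substitution. No Lagrange multiplier rule, Hilbert-Schmidt representation or block inversion is used. We also show that one inverse in the original statement may be defined only at the origin, and we identify the bounded extension with which the statement always holds.

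*Keywords:* Functional geostatistics, Gaussian measures, contrasts, measurable linear transformations

## 1. Introduction

Many spatial datasets record a curve, a surface or a density at each site. It is natural to regard such records as points of a Hilbert space, and to predict the record at a new site by Kriging. Giraldo et al. (2011) and Menafoglio et al. (2013) do this with scalar weights. Nerini et al. (2010) allow Hilbert-Schmidt weights in a reproducing kernel Hilbert space.

Menafoglio and Petris (2016) work in an arbitrary separable Hilbert space and optimize over all measurable linear transformations of the data. Their main result, Theorem 4, treats stationary Gaussian fields with unknown mean and injective data covariance. It states that the best unbiased predictor exists, is unique and is characterized by a Kriging system. It also states that this predictor is the generalized least squares mean plus the Simple Kriging of the residuals. The present work proves that theorem by elementary means.

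Section 2 places the argument in the literature. Sections 3 and 4 prove one lemma each, and Section 5 states and proves the theorem. Section 6, which the proof does not use, examines the inverse appearing in the statement. Section 7 compares the two proofs and concludes.

## 2. Operatorial Kriging: earlier work and present contribution

In finite dimension the formula for the predictor is due to Goldberger (1962). Geostatisticians know it as Matheron's (1971) additivity theorem. It is equally classical that the optimal error is uncorrelated with the *contrasts*, that is, the linear functionals of the data that annihilate the mean (Stein, 1999, Section 1.5). We borrow this viewpoint.

In infinite dimension the only earlier proof of the theorem that we know is that of Menafoglio and Petris (2016), which rests on results of Mandelbaum (1984) and Luschgy (1996). Tappe (2023) proves a Gauss-Markov theorem in Hilbert spaces, assuming that the covariance leaves the space of means invariant. Conditioning with a known mean is studied by Tarieladze and Vakhania (2007), Owhadi and Scovel (2015), Klebanov et al. (2021) and Steinwart (2024).

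The classical argument does not carry over as it stands. A competing predictor is linear only on some subspace of probability one, it need not be continuous, and it is not given as square integrable. Our contribution is to observe that one change of sign deals with all three points.

The tools themselves are not new. Lemma 1 is a standard symmetrization, and Lemma 2 is the usual series construction of Gaussian regression, versions of which appear in the works just cited. The behavior of subspaces of full measure and the use of a zero-one law are also classical (Kallianpur, 1970; Bogachev, 1998). We prove all that we need of them.

## 3. Gaussian measures and measurable linear transformations

All Hilbert spaces are real and separable. Let $X=(X_1,\dots,X_n)\in\mathcal H^n$ collect the values of a Gaussian field at the data sites, and let $X_0\in\mathcal H$ be its value at the target site. Define $\mathbf 1h=(h,\dots,h)$ for $h\in\mathcal H$, with adjoint $\mathbf 1'x=\sum_i x_i$. Of stationarity we use only that the mean is constant:

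$$X=\mathbf 1m+Z,\qquad X_0=m+Z_0 .$$

Here $m\in\mathcal H$ is unknown, and $(Z_0,Z)$ is centered Gaussian with a law that does not depend on $m$. The covariance and cross-covariance operators are

$$Cu=\mathbb E[\langle Z,u\rangle Z],\qquad C_0u=\mathbb E[\langle Z,u\rangle Z_0],\qquad u\in\mathcal H^n .$$

The operator $C$ is compact. As in Menafoglio and Petris (2016), it is assumed injective, so that $C^{-1}$ is defined on its range $\operatorname{ran}C$. We write $\mu_Y$ for the law of $Y$, and call $Y$ *symmetric* if $\mu_Y=\mu_{-Y}$.

**Definition 1 (Mandelbaum, 1984).** *A Borel map $G$ between Hilbert spaces is a measurable linear transformation for a probability measure $\mu$ (a $\mu$-mlt) if it is linear on a Borel subspace $\mathcal D_G$ with $\mu(\mathcal D_G)=1$.*

If $Y$ is symmetric and lies in $\mathcal D_G$ almost surely (a.s.), then $GY$ is symmetric.

**Lemma 1 (Change of sign).** *Let $A,B$ be independent random elements of a Hilbert space, with $B$ symmetric.*

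*(a) A Borel subspace that contains $A+B$ a.s. contains $A$ and $B$ a.s.*

*(b) $\mathbb E\|A+B\|^2=\mathbb E\|A\|^2+\mathbb E\|B\|^2$ in $[0,\infty]$.*

*Proof.* The elements $A+B$ and $A-B$ have the same law. For (a), take their half-sum and half-difference. For (b), take expectations in the parallelogram identity. ∎

Part (a) has two consequences for a Borel subspace $\mathcal D\subset\mathcal H^n$:

$$X\in\mathcal D\text{ a.s.}\ \Longrightarrow\ \mathbf 1m,\,Z\in\mathcal D\text{ a.s.},\qquad\quad Z\in\mathcal D\text{ a.s.}\ \Longrightarrow\ \operatorname{ran}C\subset\mathcal D. \tag{1}$$

The first is immediate. For the second, scale $u\ne0$ so that $\xi=\langle Z,u\rangle$ has variance one. Then $Z-\xi Cu$ is uncorrelated with $\xi$, hence independent of it. So $\xi Cu\in\mathcal D$ a.s., and $Cu\in\mathcal D$.

## 4. Conditional expectations as measurable linear transformations

Let $V$ be a closed subspace of $\mathcal H^n$. The compression of $C$ to $V$ is compact, positive and injective. Hence $V$ has a finite or countable orthonormal basis $(e_k)$, with numbers $\lambda_k>0$, such that

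$$\langle Cu,e_k\rangle=\lambda_k\langle u,e_k\rangle,\qquad u\in V. \tag{2}$$

Put $u_k=e_k/\sqrt{\lambda_k}$ and $\xi_k=\langle Z,u_k\rangle$. Then $\langle Cu_j,u_k\rangle=\delta_{jk}$, so the $\xi_k$ are independent standard normal variables.

**Lemma 2 (Regression).** *Let $Y$ be a centered random element of a Hilbert space, jointly Gaussian with $Z$, and let $Ku=\mathbb E[\langle Z,u\rangle Y]$. Summed along a fixed subsequence of its partial sums, the series*

$$Gx=\sum_k\langle x,u_k\rangle Ku_k$$

*defines a $\mu_Z$-mlt with the following properties.*

*(a) $V^\perp\subset\mathcal D_G$ and $G=0$ on $V^\perp$.*

*(b) $GCu=Ku$ for $u\in V$.*

*(c) $GZ=\sum_k\xi_kKu_k$ in mean square, and $Y-GZ$ is centered and independent of $(\xi_k)$.*

*Proof.* Let $G_j$ be the $j$-th partial sum. Since $Ku_k=\mathbb E[\xi_kY]$, Bessel's inequality in each coordinate gives $\sum_k\|Ku_k\|^2\le\mathbb E\|Y\|^2<\infty$. Thus $G_jZ$ converges in mean square, and a.s. along a subsequence. The points $x$ at which this subsequence of $G_jx$ converges form a Borel subspace $\mathcal D_G$. Let $G$ be the limit on $\mathcal D_G$ and zero elsewhere.

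Part (a) is clear. For $u\in V$, (2) gives $G_jCu=K\sum_{k\le j}\langle u,e_k\rangle e_k\to Ku$, which is (b). Finally, mean-square limits preserve joint Gaussianity, and $\mathbb E[\xi_k(Y-GZ)]=0$ for every $k$. This gives (c). ∎

With $V=\mathcal H^n$ and $Y=Z_0$, the $\xi_k$ determine $Z$. We obtain a $\mu_Z$-mlt $L$ such that

$$LC=C_0,\qquad W:=Z_0-LZ\ \text{ is centered and independent of } Z. \tag{3}$$

Hence $LZ=\mathbb E[Z_0\mid Z]$, and $Lx=C_0C^{-1}x$ on $\operatorname{ran}C$. As a conditional expectation, $LZ$ minimizes the mean squared error among all functions of $Z$. So $L$ is the Simple Kriging operator.

## 5. The Operatorial Ordinary Kriging predictor

For any $\mu_X$-mlt $\Lambda$, (1) gives $\Lambda X=\Lambda\mathbf 1m+\Lambda Z$ a.s., with $\Lambda Z$ symmetric. Thus $\mathbb E[\Lambda X]=\Lambda\mathbf 1m$ whenever the expectation exists, and unbiasedness for every $m$ reads $\Lambda\mathbf 1=I$. This is the constraint used by Menafoglio and Petris (2016, Problem 2 and equation (11)).

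**Problem 1 (Operatorial Ordinary Kriging).** *Call a $\mu_X$-mlt $\Lambda:\mathcal H^n\to\mathcal H$ admissible if $\Lambda\mathbf 1h=h$ for all $h\in\mathcal H$. Minimize $\mathbb E\|X_0-\Lambda X\|^2$ over the admissible $\Lambda$.*

Below, uniqueness is up to $\mu_X$-null sets, and $\mathbf 1'C^{-1}\mathbf 1$ has its natural domain $\{h:\mathbf 1h\in\operatorname{ran}C\}$.

**Theorem 3 (Menafoglio and Petris, 2016, Theorem 4).** *Let $(X_0,X)$ be Gaussian with constant mean $m$ and injective $C$, and let $L$ be as in (3). There are maps $M^*$ and $S$, not depending on $m$, for which the following holds.*

*(i) Problem 1 has a unique solution, namely*

$$\Lambda^*x=M^*x+L(x-\mathbf 1M^*x),\qquad x\in\mathcal H^n. \tag{4}$$

*(ii) The map $S:\mathcal H\to\mathcal H$ is linear and extends $(\mathbf 1'C^{-1}\mathbf 1)^{-1}$, and $M^*$ is the unique admissible map such that*

$$M^*x=S\,\mathbf 1'C^{-1}x,\qquad x\in\operatorname{ran}C. \tag{5}$$

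*(iii) $\Lambda^*$ is the unique $\mu_X$-mlt that solves, for some $\mu_{X_0}$-mlt $\zeta_1$, the Kriging system*

$$\Lambda C-C_0+\zeta_1\mathbf 1'=0,\qquad \Lambda\mathbf 1-I=0. \tag{6}$$

*Its multiplier is $\zeta_1=(L\mathbf 1-I)S$.*

The original statement writes $(\mathbf 1'C^{-1}\mathbf 1)^{-1}$ for $S$. By (ii), its formula for $M^*$ holds at every point where that formula is defined. Section 6 shows that an extension is needed in general. The proof occupies the next four paragraphs.

*Splitting the data.* Apply Lemma 2 with $Y=Z$ and with the space of contrasts $V=\ker\mathbf 1'$, for which $V^\perp=\mathbf 1\mathcal H$. Call the resulting map $\Pi$. From now on $e_k,\lambda_k,u_k,\xi_k$ refer to this $V$.

For $x\in\mathcal D_\Pi$ the series gives $\langle\Pi x,u_k\rangle=\langle x,u_k\rangle$ for all $k$, so $x-\Pi x\in\mathbf 1\mathcal H$. Setting $M^*x=\frac1n\mathbf 1'(x-\Pi x)$, we get

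$$x=\mathbf 1M^*x+\Pi x\quad(x\in\mathcal D_\Pi),\qquad M^*\mathbf 1=I .$$

Put $U=M^*Z$ and $R=\Pi Z=\sum_k\xi_kCu_k$. Then, a.s.,

$$Z=\mathbf 1U+R,\qquad X=\mathbf 1(m+U)+R,\qquad M^*X=m+U,\qquad \Pi X=R. \tag{7}$$

By Lemma 2(c), $\mathbf 1U=Z-R$ is independent of the symmetric element $R$. Both are functions of $Z$, so by (3) the elements $W,U,R$ are mutually independent.

*Optimality.* Let $\Lambda$ be admissible. By Lemma 1(a), both summands of $X$ in (7) lie a.s. in $\mathcal D_\Lambda$, and both summands of $Z$ lie a.s. in $\mathcal D_L$. Therefore, a.s.,

$$\Lambda X=m+U+\Lambda R,\qquad X_0=m+W+L\mathbf 1U+LR. \tag{8}$$

The map $\Lambda^*$ in (4) is Borel, and it is linear on the Borel subspace $\mathcal D^*=\{x\in\mathcal D_\Pi:\Pi x\in\mathcal D_L\}$. This subspace contains $X$ a.s. for every $m$, because $\Pi X=R$. Also $\Lambda^*\mathbf 1=I$. So $\Lambda^*$ is admissible, and $\Lambda^*X=m+U+LR$. Subtracting, we find

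$$X_0-\Lambda^*X=W+L\mathbf 1U-U,\qquad \Lambda^*X-\Lambda X=(L-\Lambda)R. \tag{9}$$

The first difference is a function of $(W,U)$. The second is a function of $R$ and is symmetric. By Lemma 1(b),

$$\mathbb E\|X_0-\Lambda X\|^2=\mathbb E\|X_0-\Lambda^*X\|^2+\mathbb E\|\Lambda^*X-\Lambda X\|^2. \tag{10}$$

The choice $\Lambda x=x_1$ shows that the first term on the right is finite. This proves (i).

*The Kriging system and the explicit formula.* By (1), $\operatorname{ran}C\subset\mathcal D^*\cap\mathcal D_L$. In particular $M^*C$ is linear on $\mathcal H^n$, and it vanishes on $V$ by Lemma 2(b). Since $u-\frac1n\mathbf 1\mathbf 1'u\in V$ for every $u$,

$$M^*C=S\mathbf 1',\qquad\text{where } S:=\tfrac1nM^*C\mathbf 1 .$$

This is (5). If $\mathbf 1h\in\operatorname{ran}C$, it gives $h=M^*\mathbf 1h=S\mathbf 1'C^{-1}\mathbf 1h$. So $\mathbf 1'C^{-1}\mathbf 1$ is injective, and $S$ extends its inverse.

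Next, $\mathbf 1S\mathbf 1'u=Cu-\Pi Cu$ lies in $\mathcal D_L$ for every $u$. Substituting $x=Cu$ in (4) therefore yields

$$\Lambda^*Cu=S\mathbf 1'u+C_0u-L\mathbf 1S\mathbf 1'u .$$

This is (6) with $\zeta_1=(L\mathbf 1-I)S$. As $\mathbf 1'$ is onto, $\mathbf 1S\mathcal H\subset\mathcal D_L$. Hence the Borel map $\zeta_1$ is linear on all of $\mathcal H$, and is a $\mu_{X_0}$-mlt.

*Uniqueness in (ii) and (iii).* Let $N$ be a $\mu_Z$-mlt with $NCu_k=0$ for all $k$. We claim that $NR=0$ a.s. By (1) and Lemma 1(a), $\mathcal D_N$ contains every $Cu_k$ and, a.s., $R$. So for every $j$,

$$NR=N\Big(\sum_{k>j}\xi_kCu_k\Big)\quad\text{a.s.}$$

By Kolmogorov's zero-one law $NR$ is a.s. constant. Being symmetric, it is zero.

By (1), every $\mu_X$-mlt is a $\mu_Z$-mlt. If $\Lambda$ solves (6), it is admissible, and the claim applies to $N=L-\Lambda$ because $\mathbf 1'u_k=0$. Then $\Lambda X=\Lambda^*X$ a.s. by (9). If $M$ is admissible and satisfies (5), the claim applies to $N=M$. Then $MX=m+U=M^*X$ a.s. by (8). ∎

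## 6. The generalized least squares operator: bounded approximations

### *6.1. A field for which the literal inverse is trivial*

Let $\eta$ be a centered Gaussian process on $\mathbb R$ with continuous paths and covariance $e^{-(t-r)^2}$. The field $s\mapsto m+\eta(s+\cdot)$ in $\mathcal H=L^2(0,1)$ is Gaussian and stationary. Observe it at $s=0$ and $s=1$, and identify $\mathcal H^2$ with $L^2(0,2)$. Then $Cu$ is the restriction to $(0,2)$ of

$$f(t)=\int_0^2e^{-(t-r)^2}u(r)\,dr,$$

a real analytic function that vanishes at infinity.

Suppose that $Cu=\mathbf 1h$. Then $f(t+1)=f(t)$ on $(0,1)$, hence on $\mathbb R$, and so $f=0$. The Fourier transform of the kernel has no zeros, so $u=0$ and $h=0$. Thus $C$ is injective, yet $\mathbf 1'C^{-1}\mathbf 1$ and its inverse are defined only at the origin.

### *6.2. A vanishing nugget effect*

The extension $S$ is nevertheless canonical. For $\varepsilon>0$ define the bounded operators

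$$C_\varepsilon=C+\varepsilon I,\qquad S_\varepsilon=(\mathbf 1'C_\varepsilon^{-1}\mathbf 1)^{-1},\qquad M_\varepsilon=S_\varepsilon\mathbf 1'C_\varepsilon^{-1}.$$

**Proposition 4.** *Under the assumptions of Theorem 3, as $\varepsilon\downarrow0$, $S_\varepsilon\to S$ in operator norm and $M_\varepsilon X\to M^*X$ in mean square. In particular, $S$ is bounded.*

*Proof.* For $x\in\mathcal D_\Pi$ put $v=\sum_k(\lambda_k+\varepsilon)^{-1}\langle x,e_k\rangle e_k\in V$. By (2), $x-C_\varepsilon v$ is orthogonal to $V$, so it equals $\mathbf 1h$ for some $h$. Applying $M_\varepsilon$ gives $h=M_\varepsilon x$, and applying $\mathbf 1'$ gives $nh=\mathbf 1'(x-Cv)$. Hence, summing along the subsequence that defines $\Pi$,

$$(M_\varepsilon-M^*)x=\sum_k\langle x,u_k\rangle b_k,\qquad b_k=\frac{\varepsilon}{n(\lambda_k+\varepsilon)}\,\mathbf 1'Cu_k .$$

Since $\sum_k\|Cu_k\|^2<\infty$, dominated convergence gives $\delta_\varepsilon^2:=\sum_k\|b_k\|^2\to0$. At $x=X$ we obtain $\mathbb E\|M_\varepsilon X-M^*X\|^2=\delta_\varepsilon^2$. At $x=Cu$, Bessel's inequality $\sum_k\langle Cu,u_k\rangle^2\le\langle Cu,u\rangle$ gives $\|(M_\varepsilon-M^*)C\|\le\|C\|^{1/2}\delta_\varepsilon$. It remains to note that $n(S_\varepsilon-S)=(M_\varepsilon-M^*)C\mathbf 1+\varepsilon I$. ∎

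Whenever $(\mathbf 1'C^{-1}\mathbf 1)^{-1}$ is densely defined, $S$ is therefore its unique continuous extension.

## 7. Discussion and conclusion

For Gaussian fields with constant mean and injective data covariance, the two proofs compare as follows.

1. The original proof imports Mandelbaum's isometry with the Hilbert-Schmidt operators, Luschgy's theorem on conditional expectations, and the commutation of expectation with measurable linear transformations. It then differentiates a Lagrangian written with traces and inverts a block operator matrix.

2. The proof above imports none of these results. Its only external tools are basic properties of Gaussian vectors, the spectral theorem for compact operators, Bessel's inequality and Kolmogorov's zero-one law. The last of these is not needed to solve Problem 1, where the whole optimization is identity (10).

3. The block inverse in the original proof contains $(\mathbf 1'C^{-1}\mathbf 1)^{-1}$, which is defined only at the origin for the stationary field of Subsection 6.1. The present proof constructs the predictor before any inverse is taken, so it covers that field as well.
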